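# How Many Logarithms Does It Take? Sharp Rates for Gaussian SVM on Separated Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Gilbert and Tewari bounded the excess risk of the Gaussian support vector machine with optimized random features by roughly $\ln^{2d+1}(m)/m$, for $m$ samples from two separated classes in $\mathbb R^d$ with low noise. We prove that the right order is $\ln^{d/2}(m)/m$. For the exact kernel, one distribution forces this error for all bandwidths and regularization parameters at once. When $m\le e^d$, the same construction forces error of order at least $m^{-C\sqrt\tau}$, although the classes are linearly separable with a gap $\tau$. In fixed dimension, damping the Gaussian spectral density removes every logarithm from the rate.

## 1 Introduction

The kernel support vector machine (KSVM) is most often used with the Gaussian kernel. The random features of Rahimi and Recht (2007) turn it into a linear method (RFSVM) that scales to large samples. The most favorable noisy problems for either method have two classes at positive distance and label noise bounded away from one half. In fixed dimension, a histogram learns such problems at rate $1/m$.

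Sun, Gilbert and Tewari (2018, Theorem 2) gave the rate $\ln^{2d+1}(m)\ln\ln(m)/m$ for RFSVM in this setting, with about $\ln^{2d}m$ optimized features. They observed that the bound becomes useful only when $m$ is exponential in $d$, and asked for a better understanding of the role of the dimension. Their analysis leaves open whether these defects belong to the proof or to the algorithm.

Other upper bounds do not settle this. The Gaussian oracle inequalities of Hamm and Steinwart (2021) have an estimation term $\gamma^{-d}\ln^{d+1}(m)/m$, which is $\ln^{3d/2+1}(m)/m$ at the relevant bandwidth $\gamma$. Spectral analyses (Blanchard et al., 2008; Li et al., 2021; Li, 2021) pay $1/m$ for each degree of freedom, and here there can be about $\ln^dm$ of those. Cabannes and Vigogna (2023) obtain exponential rates, but assume a lower bound on the mass of small balls.

The closest lower bound is that of Daniely et al. (2014). It limits the approximation ratio of kernel methods for agnostic learning of halfspaces with a margin, when the kernel is chosen before the distribution. Long and Servedio (2010) showed that random label noise can defeat convex losses over linear classes. Neither gives a learning rate for a tuned universal kernel under low noise. In Bayesian estimation, Castillo et al. (2014) showed that a logarithmic loss is unavoidable for priors built from heat kernels.

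We prove three results.

1. There is a distribution on which every tuning of the Gaussian KSVM has excess risk at least a constant times
$$\min\Big\{\frac1m\Big(1+\frac{8\ln m}{d}\Big)^{d/2},\ m^{-C\sqrt\tau}\Big\}.$$
The constants do not depend on $d$. So the fast rate does require exponentially many samples, even for halfspaces with a margin.
2. In fixed dimension, the lower bound $\ln^{d/2}(m)/m$ also holds for RFSVM under all the assumptions of Sun et al., including their density bound, over a range of tunings that contains theirs.
3. RFSVM attains $\ln^{d/2}(m)/m$ with $O(\ln^dm\,\ln\ln m)$ features. With a damped Gaussian kernel it attains the minimax rate $1/m$.

Section 2 fixes notation, Section 3 states the theorems, and Section 4 describes the main example. The proofs are in the appendices. The idea of using label noise to pin a function on an interval, and then applying polynomial inequalities, comes from Daniely et al. (2014). Our upper bound uses the Gaussian smoothing of Steinwart and Scovel (2007), the feature approximation of Bach (2017), and a one-sided form of chaining with brackets (Ossiander, 1987).

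## 2 Preliminaries and notations

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $\mathbb P$ a distribution on $\mathcal X\times\{-1,1\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of the relevant reproducing kernel Hilbert space (RKHS). Throughout,
$$L=\ln m,\qquad \theta=\gamma^{-2},\qquad \zeta=10^{-6}.$$

### 2.1 Kernels and Random Features

The Gaussian kernel $k_\gamma(x,x')=e^{-\theta|x-x'|^2/2}$ has spectral density $p_\gamma$, the density of $N(0,\theta I)$. The *damped kernel* $k^\circ_\gamma$ is the translation invariant kernel with spectral density
$$p_\gamma^\circ(\omega)=\gamma^{-d}(1+|\omega|^2)^{-3d}\,p_\gamma(\omega).$$
For either kernel $k$, let $\mathcal F$ be its RKHS and $\Sigma$ its integral operator on $L^2(\mathbb P_{\mathcal X})$. Its degrees of freedom are $D(\mu)=\operatorname{tr}\Sigma(\Sigma+\mu)^{-1}$.

A *feature map* is a random real function $\phi(\omega;\cdot)$ with $\mathbb E\,\phi(\omega;x)\phi(\omega;x')=k(x,x')$ on $\mathbb R^d\times\mathbb R^d$. We take each feature to be entire, as Fourier features with random phase and their reweightings are. Independent draws give $\psi_j=\phi(\omega_j;\cdot)/\sqrt N$ for $j\le N$. The kernel $\sum_j\psi_j(x)\psi_j(x')$ has RKHS $\mathcal F_N$ and operator $\Sigma_N$. The value $N=\infty$ stands for the exact kernel, with $(\psi_j)$ an orthonormal basis of $\mathcal F$.

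### 2.2 Formulation of Support Vector Machine

Let $\ell(z)=\max(0,1-z)$. Given $m$ independent samples, the SVM solution $\hat f$ minimizes
$$\frac1m\sum_{i=1}^m\ell(y_if(x_i))+\frac\lambda2\|f\|^2$$
over $\mathcal F_N$. As in Sun et al., there is no offset. Comparison with $f=0$ gives $\|\hat f\|^2\le2/\lambda$. The optimality condition is
$$\lambda m\langle\hat f,g\rangle=\sum_i\alpha_iy_i\,g(x_i)\qquad\text{for all }g\in\mathcal F_N,\tag{1}$$
where $\alpha_i\in[0,1]$ equals $1$ if $y_i\hat f(x_i)<1$ and equals $0$ if $y_i\hat f(x_i)>1$.

We write $f^*$ for the Bayes classifier. The excess risk is $\mathcal E(f)=\mathbb P(yf(x)\le0)-\mathbb P(yf^*(x)\le0)$.

## 3 Main Results

The first assumption combines Massart's condition with separation.

**Assumption 1.** The marginal is carried by two sets $\mathcal X_1,\mathcal X_{-1}$ at distance at least $\tau\in(0,1]$, and $\sigma\,\mathbb E[y\mid x]\ge2/V$ on $\mathcal X_\sigma$.

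Let $\mathcal P(d,\tau,V)$ be the class of these distributions. A noise rate of $1/10$ corresponds to $V=5/2$. On this class,
$$\tfrac2V\,\mathbb P(f^*f\le0)\le\mathcal E(f)\le\mathbb P(f^*f\le0).\tag{2}$$

**Theorem 1.** *There are absolute constants $C,\tau_0>0$ with the following property. For every $\tau\le\tau_0$, $m\ge m_0(\tau)$ and $d\ge1$, there is a finitely supported $\mathbb P\in\mathcal P(d,\tau,5/2)$ such that, with probability at least $0.9$, the Gaussian KSVM satisfies*
$$\inf_{\gamma>0,\ \lambda>0}\mathcal E(\hat f)\ \ge\ \frac1{100}\min\Big\{\frac1m\Big(1+\frac{8\ln m}{d}\Big)^{d/2},\ m^{-C\sqrt\tau}\Big\}.$$
*Under $\mathbb P$, every label is flipped with probability exactly $1/10$. If $d\ge2$, a slab of width $\tau$ separates the classes.*

The infimum is taken after the sample is drawn. The theorem therefore covers every data-dependent choice of $(\gamma,\lambda)$, and even an oracle that knows the test error.

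For fixed $d$ the bound has order $\ln^{d/2}(m)/m$. For $m\le e^d$ we have $(1+8L/d)^{d/2}\ge3^L\ge m$, so the bound is $m^{-C\sqrt\tau}/100$. A small constant gap thus makes the rate slower than any prescribed power of $m$.

The learning problem itself is easy. In any dimension, halfspaces with such a margin and noise can be learned at rate $\tilde O(1/(\tau^2m))$, and in polynomial time at rate $\tilde O(1/(\tau\sqrt m))$; see Diakonikolas et al. (2023).

For random features we use the condition of Bach (2017). Sun et al. impose it at all small levels $\mu$, but one level is enough here.

**Assumption 2.** The feature map is *$\mu$-optimized*: $\sup_\omega\|(\Sigma+\mu)^{-1/2}\phi(\omega;\cdot)\|_{L^2}^2\le D(\mu)$.

Reweighting Fourier features by their leverage scores gives such a map. The usual sufficient number of features is
$$N_0(\mu,\delta)=C_*\,(1+D(\mu))\ln\frac{2+D(\mu)}{\delta},$$
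where $C_*$ is the absolute constant from Lemma 1.

**Theorem 2.** *For each $d$ there are $\tau,B,c,m_0>0$ with the following property. Put $a=1/(20d^2)$, and let $m\ge m_0$, $\gamma\ge m^{-a}$ and $\lambda\ge m^{-1-a}$. Then there are $\mathbb P_+,\mathbb P_-\in\mathcal P(d,\tau,5/2)$, with a common marginal of density at most $B$, such that the following holds. For every $\mu\le m^{-3}$, every $\mu$-optimized feature map of $k_\gamma$, and every $N_0(\mu,0.01)\le N\le\infty$,*
$$\mathcal E(\hat f)\ge c\,\frac{\ln^{d/2}m}{m}$$
*with probability at least $1/3$ under one of $\mathbb P_+,\mathbb P_-$.*

The choices of $\gamma$, $\lambda$ and $N$ in Sun et al. lie in this range. The next theorem shows that both lower bounds are attained in fixed dimension. It needs no density.

**Theorem 3.** *Let $\mathbb P\in\mathcal P(d,\tau,V)$, $m\ge3$ and $\delta\le1/2$. Use an $m^{-3}$-optimized feature map with*
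$$\lambda=\frac1m,\qquad\gamma=\frac{\tau}{5\sqrt{\ln m}},\qquad C\ln^d(m)\ln\frac{\ln m}{\delta}\le N\le\infty.$$
*There is an event $\mathcal G$ of probability at least $1-\delta$, depending only on the features, such that*
$$\mathbb E\big[\mathcal E(\hat f)\mathbf 1_{\mathcal G}\big]\le\begin{cases}C\ln^{d/2}(m)/m&\text{for the Gaussian kernel }k_\gamma,\\ C/m&\text{for the damped kernel }k^\circ_\gamma.\end{cases}$$
*Here $C$ depends only on $d,\tau,V$.*

Taking $\delta=1/m$ gives the same bounds for $\mathbb E\,\mathcal E(\hat f)$ with $O(\ln^{d+1}m)$ features. No learner improves on $1/m$, because a separate cluster of mass $1/m$ and unknown label goes unseen with probability at least $1/4$. So the factor $\ln^{d/2}m$ is the exact cost of the Gaussian spectral density. The hinge loss and the random sampling of features add only a constant factor.

## 4 The Hard Example

We now define the distribution of Theorem 1. Put
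$$Q=10240\,\zeta^{-2},\qquad\kappa=QL,\qquad\beta=5000\,Q\sqrt\tau,\qquad\epsilon=m^{-\beta},$$
with $\tau_0$ small enough that $\beta\le1/2$. Let $q$ be the least multiple of $4$ with $q\ge200\kappa$. Assume $d\le L$; Appendix B reduces to this case. Set
$$n=\big\lfloor\min\{(10L/d)^{d/2},\ \epsilon m\}\big\rfloor.$$

The example uses three points, a segment $I$, and a ball $Z$ of radius $1/8$. Coordinates that are not shown are zero.

| | $a_0$ | $b_0$ | $I$ | $b_1$ | center of $Z$ |
|---|---|---|---|---|---|
| $d\ge2$ | $(0,\frac12)$ | $(\tau,\frac12)$ | $[-\frac14,0]\times\{-\frac12\}$ | $(\tau,-\frac12)$ | $(-\frac12,0)$ |
| $d=1$ | $-\frac34$ | $-\frac34-\tau$ | $[\frac12,\frac34]$ | $\frac34+\tau$ | $0$ |

The groups $\{a_0,b_0\}$, $I\cup\{b_1\}$ and $Z$ are at mutual distance at least $1/4$. Mass is assigned as follows.

- Each of $b_0,b_1$ has mass $\epsilon$.
- Each of $n$ well-spread points $z_1,\dots,z_n\in Z$, given by Lemma 3, has mass $1/m$.
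- For each $J=2,\dots,q$, map the $J$ extremal points of the Chebyshev polynomial $T_{J-1}$ affinely from $[-1,1]$ to $I$. Add mass $1/(100J^3)$ to each of these *nodes*.
- The remaining mass, at least $0.99$ for large $m$, is placed at $a_0$.

The Bayes label is $-1$ at $b_0,b_1$ and $+1$ elsewhere. Each label is flipped with probability $1/10$. We call $a_0$ and the nodes *heavy*, and the other atoms *light*.

Each group defeats a range of tunings. A narrow kernel fits the flipped labels in $Z$. A wide kernel with large $\lambda$ lets $a_0$ decide the sign at $b_0$. With smaller $\lambda$, the noise holds $\hat f$ close to $1$ on $I$, and analyticity carries this value to $b_1$. The point $b_1$ is classified correctly only when $\lambda$ is so small that the flipped labels in $Z$ are fitted again.

## 5 Conclusion

On separated classes with low noise and a small gap, the worst-case rate of the Gaussian SVM is exactly $\ln^{d/2}(m)/m$. For the exact kernel, no tuning gives a fast rate before the sample size is exponential in $d$.

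The two lower bounds have different scopes. Theorem 1 allows every tuning but uses atoms. Theorem 2 allows random features and bounded densities, but fixes the tuning first, restricts its range, and assumes $N\ge N_0$. We do not have one statement with all of these strengths. The constants are far from optimized, and we do not know whether $\sqrt\tau$ is the right exponent in high dimension.

## References

- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.
- M. Birman and M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73, 1967.
- G. Blanchard, O. Bousquet and P. Massart. Statistical performance of support vector machines. *Ann. Statist.* 36, 2008.
- Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.
- V. Cabannes and S. Vigogna. A case of exponential convergence rates for SVM. *AISTATS*, 2023.
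- I. Castillo, G. Kerkyacharian and D. Picard. Thomas Bayes' walk on manifolds. *Probab. Theory Related Fields* 158, 2014.
- A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.
- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*, 2023.
- T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.* 49, 2021.
- Z. Li. Sharp analysis of random Fourier features in classification. arXiv:2109.10623, 2021.
- Z. Li, J.-F. Ton, D. Oglic and D. Sejdinovic. Towards a unified analysis of random Fourier features. *JMLR* 22, 2021.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 2010.
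- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 1987.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* 35, 2007.
- Y. Sun, A. Gilbert and A. Tewari. But how does it work in theory? Linear SVM with random features. arXiv:1809.04481, 2018.

## Appendix A. Auxiliary Lemmas

Lemmas 1 and 2 are standard approximation facts in the form that we need. Lemmas 3 and 4 supply the points at which the SVM fits noise.

**Lemma 1** (after Bach, 2017). *If $\phi$ is $\mu$-optimized and $N\ge N_0(\mu,\delta)$, then the event $\mathcal G$ that*
$$(1-\zeta)(\Sigma+\mu)\preceq\Sigma_N+\mu\preceq(1+\zeta)(\Sigma+\mu)\tag{3}$$
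*has probability at least $1-\delta$. On $\mathcal G$ there is a linear map $\Pi:\mathcal F\to\mathcal F_N$, independent of the sample, with*
$$\|\Pi g\|^2+\mu^{-1}\|\Pi g-g\|_{L^2}^2\le\|g\|^2/(1-\zeta).\tag{4}$$

*Proof.* We use the operator Bernstein inequality (Minsker, 2017) in the following form. Suppose $Y_j$ are i.i.d. positive operators with $\|Y_j\|\le D$, $\mathbb EY_j\preceq I$ and $\operatorname{tr}\mathbb EY_j\le D$, where $D\ge1$. Then the average of $N$ of them is farther than $\zeta$ from its mean with probability at most $CD\,e^{-cN\zeta^2/D}$. Apply this with $D=1+D(\mu)$ to the tensor squares of $(\Sigma+\mu)^{-1/2}\phi(\omega_j;\cdot)$. This gives (3).

Let $\Pi g$ minimize $\|f\|^2+\mu^{-1}\|f-g\|^2_{L^2}$ over $\mathcal F_N$. The minimum equals $\langle g,(\Sigma_N+\mu)^{-1}g\rangle_{L^2}$. By (3), it is at most $(1-\zeta)^{-1}$ times the same minimum over $\mathcal F$, which is at most $\|g\|^2$. ∎

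For $N=\infty$ we take $\Pi$ to be the identity. If $\mu\le m^{-3}$, then conditionally on features in $\mathcal G$,
$$\mathbb E\sum_i|\Pi g-g|(x_i)\le2m^{-1/2}\|g\|.\tag{5}$$
Let $p$ be the spectral density of the kernel. Fatou's lemma, applied to difference quotients, gives for each multi-index $\nu$
$$\mathbb E\sum_j(\partial^\nu\psi_j(x))^2\le\int\omega^{2\nu}p(\omega)\,d\omega.\tag{6}$$
For $k_\gamma$ the right side is at most $(2\theta)^{|\nu|}\nu!$. By Cauchy–Schwarz, $|\partial^\nu f(x)|^2\le\|f\|^2\sum_j(\partial^\nu\psi_j(x))^2$ for every $f\in\mathcal F_N$.

**Lemma 2.** *Let $G$ be the density of $N(0,\gamma^2I/2)$.*

*(a) For $k_\gamma$ we have $\|h*G\|^2=(\theta/2\pi)^{d/2}\int h^2$. For $k^\circ_\gamma$ we have $\|h*G\|\le C_d\|h\|_{H^{3d}}$.*

*(b) $G$ has mass at most $2^{d/2}e^{-\theta u^2/2}$ outside the ball of radius $u$.*

*(c) For $t\ge1$, the RKHS of $k_\gamma$ contains a function $F_t$ with $1\le F_t\le1+e^{-t}$ on $\mathcal X$ and $\|F_t\|^2\le C_d(\theta+t)^{d/2}$.*

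*Proof.* Part (a) follows from $\|f\|^2=(2\pi)^{-2d}\int|\widetilde f|^2/p$, where $\widetilde f$ is the Fourier transform, and from $\widetilde G(\omega)=e^{-\gamma^2|\omega|^2/4}$. Part (b) is Markov's inequality, since $\int e^{\theta|x|^2/2}G=2^{d/2}$. For (c), let $h$ be $1+e^{-t}$ times the indicator of the ball of radius $1+\gamma\sqrt{2t+d+2}$, and put $F_t=h*G$. By (b), $F_t\ge(1+e^{-t})(1-e^{-t}/2)\ge1$ on $\mathcal X$. Part (a) bounds the norm. ∎

**Lemma 3.** *If $n\le(10L/d)^{d/2}$, every ball of radius $1/8$ contains points $z_1,\dots,z_n$ with*
$$\sum_{l\ne j}e^{-\kappa|z_j-z_l|^2}\le\zeta\qquad\text{for all }j.\tag{7}$$

*Proof.* For two independent uniform points of the ball,
$$\mathbb Ee^{-\kappa|z-z'|^2}\le\Gamma(d/2+1)(64/\kappa)^{d/2}\le(64d/\kappa)^{d/2}=:\pi_0.$$
So there are $2n$ points whose row sums total at most $4n^2\pi_0$. At least $n$ of these rows have sum at most $4n\pi_0\le4(640/Q)^{d/2}\le\zeta$. Keep $n$ such points. ∎

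**Lemma 4.** *Take $n$ disjoint sets of mass $1/m$ on which labels are flipped with probability $1/10$. Let $m_j$ be the number of samples in the $j$th set. Call a set* misleading *if it contains exactly one sample and that label is flipped. With probability $1-O(1/n)$, we have $\sum m_j^2\le3n$ and at least $n/30$ sets are misleading.*

*Proof.* The two means are at most $2n$ and at least $n/(10e)$, respectively. Deleting a sample in set $j$ changes the first quantity by $2m_j-1$ and the second by at most $1$. Deleting any other sample changes nothing. By the Efron–Stein inequality, both variances are $O(n)$. Apply Chebyshev's inequality. ∎

## Appendix B. Proof of Theorem 1

We show that the distribution of Section 4 forces $\mathcal E\ge n/(50m)$. For $d\le L$ this proves the theorem with $C=5000Q$, because $10L/d\ge1+8L/d$. For $d>L$, use the construction in the first $\lfloor L\rfloor$ coordinates. The kernel values are unchanged, and $n=\lfloor\epsilon m\rfloor$ because $10^{\lfloor L\rfloor/2}\ge m$.

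So let $d\le L$. Then $(10L/d)^{d/2}\ge\sqrt{10L}$, so $n\to\infty$ uniformly in $d$. All constants in this appendix are absolute, and $m$ is large in terms of $\tau$.

**The sample.** By Lemma 4 and Chernoff bounds, the following hold together with probability at least $0.9$.

- The conclusion of Lemma 4 holds for the atoms $z_j$.
- At most $4\epsilon m$ samples are light.
- At each heavy atom $x$, of mass $p_x$, the frequencies of $(x,1)$ and $(x,-1)$ are within a factor $1\pm0.01$ of $0.9p_x$ and $0.1p_x$.

Fix such a sample. The rest of the proof is deterministic.

Call a misleading atom $z$ *isolated* if $\sum_{i:\,x_i\ne z}e^{-\kappa|x_i-z|^2}\le1/2$. Samples outside $Z$ contribute at most $me^{-\kappa/16}\le1/4$ to this sum. By (7), the contributions from inside $Z$, added over all $z_j$, total at most $3\zeta n$. Hence at least $n/30-12\zeta n\ge n/40$ atoms are isolated.

Fix any $\gamma,\lambda$, write $f=\hat f$, and suppose that $\mathcal E(f)<n/(50m)$. By (2), we have $f(b_0)<0$, $f(b_1)<0$, and $f(z)>0$ at some isolated atom $z$. The sample at $z$ has label $-1$ and coefficient $\alpha_i=1$. So (1) gives
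$$\lambda m\langle f,g\rangle\le-\tfrac12\quad\text{whenever }g(z)=1\text{ and }|g(x)|\le e^{-\kappa|x-z|^2}\text{ on }\mathcal X.\tag{8}$$

**Step 1: the kernel is wide.** If $\theta\ge2\kappa$, take $g=k_\gamma(z,\cdot)$ in (8). This gives $f(z)<0$, a contradiction. Hence $\theta<2\kappa\le q/100$.

**Step 2: the point $b_0$ forces $\lambda$ to be small.** By (1), $\lambda f=w\,k_\gamma(a_0,\cdot)+R$, where $w$ collects the samples at $a_0$. At both $a_0$ and $b_0$,
$$|R|\le0.01e^{-\theta/32}+4\epsilon.$$
Since $f(b_0)<0$ and $\theta\tau^2/2\le\min\{\theta/64,\ \beta L/2\}$,
$$w\le e^{\theta\tau^2/2}|R(b_0)|\le0.01e^{-\theta/64}+4m^{-\beta/2}<\tfrac12.$$
If $f(a_0)<1$, every positive sample at $a_0$ has $\alpha_i=1$, and then $w>1/2$. Therefore
$$f(a_0)\ge1,\qquad\lambda\le\lambda f(a_0)\le0.02e^{-\theta/64}+8m^{-\beta/2}.\tag{9}$$

**Step 3: the point $b_1$ forces $\lambda$ to be much smaller.** Put $t=\min\{\ln(1/\lambda),\ \beta L/3\}\ge1$. We compare $f$ with the function $F_t$ of Lemma 2 in dimension $\min(d,2)$, multiplied by $e^{-\theta|x_\perp|^2/2}$ in the remaining coordinates $x_\perp$. This factor does not change the norm.

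At a heavy atom $x$, predicting $v$ instead of $1$ increases the empirical loss by at least $p_x|v-1|/11$. Optimality of $f$ therefore gives
$$\frac1{11}\sum_{x\text{ heavy}}p_x|f(x)-1|\le e^{-t}+12\epsilon+C\lambda(\theta+t)\le C(\theta+t)e^{-t}.$$

For $2\le J\le q$, interpolate $f$ along the line through $I$ at the $J$ nodes of level $J$. The Lagrange coefficients at $b_1$ alternate in sign. Their absolute values thus sum to $T_{J-1}(1+8\tau)\le e^{4J\sqrt\tau}$. By (6), the interpolation remainder at $b_1$ is at most
$$\sup|\partial_1^Jf|/J!\le\|f\|(2\theta)^{J/2}/\sqrt{J!}\le\|f\|(2e\theta/J)^{J/2}.$$
It follows that
$$1<|f(b_1)-1|\le CJ^3(\theta+t)e^{-t+4J\sqrt\tau}+\sqrt{2/\lambda}\,(2e\theta/J)^{J/2}.\tag{10}$$

Suppose that $\lambda>m^{-\beta/3}$. Then $\lambda=e^{-t}$, and (9) gives $\lambda\le0.04e^{-\theta/64}$, so $\theta\le64t$. Moreover,
$$1\le(f(a_0)-f(b_0))^2\le\|f\|^2\theta\tau^2\le128\,te^t\tau^2.$$
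Thus $t$ exceeds any given absolute constant once $\tau_0$ is small. Take $J=\lceil1000t\rceil\le q$, so that $2e\theta/J\le1/e$. For small $\tau_0$, the right side of (10) is at most $Ct^4e^{-t/2}+2e^{-499t}<1$. This is a contradiction.

Hence $t=\beta L/3$. Take $J=q\le201QL$. Then $4q\sqrt\tau\le\beta L/6$, so the first term of (10) is at most $CL^4m^{-\beta/6}\le1/2$. The second term must be at least $1/2$, which means
$$\sqrt{2\lambda}\le4\,(2e\theta/q)^{q/2}.\tag{11}$$

**Step 4: such a small $\lambda$ fits the noise.** The function
$$g(x)=\big(1-|x-z|^2/4\big)^{q/4}\,k_\gamma(z,x)$$
satisfies $g(z)=1$ and $0\le g(x)\le e^{-q|x-z|^2/16}$ on $\mathcal X$. So (8) applies to it.

To bound its norm, translate $z$ to the origin. The functions $(\theta^{|\nu|}/\nu!)^{1/2}x^\nu e^{-\theta|x|^2/2}$ form an orthonormal basis of the RKHS. For $j\le q/4$, using $d\le q/4$,
$$\big\||x|^{2j}e^{-\theta|x|^2/2}\big\|^2=\theta^{-2j}\sum_{|\nu|=j}\Big(\frac{j!}{\nu!}\Big)^2(2\nu)!\le\theta^{-2j}4^j\,j!^2\binom{j+d-1}{j}\le\Big(\frac{2q}\theta\Big)^{2j}.$$
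The binomial theorem gives $\|g\|\le(1+q/(2\theta))^{q/4}\le(q/\theta)^{q/4}$. By (11) and $\theta\le q/100$,
$$\lambda m|\langle f,g\rangle|\le m\sqrt{2\lambda}\,\|g\|\le4m\,(4e^2\theta/q)^{q/4}\le4me^{-q/4}<\tfrac12.$$
This contradicts (8). ∎

## Appendix C. Proof of Theorem 2

Constants now depend on $d$, and all $o(1)$ terms are uniform over the allowed tunings and feature maps. Let $F=F_L$ be the function of Lemma 2(c). For each marginal used below, the following hold together with probability at least $0.98-o(1)$.

- The event $\mathcal G$ of Lemma 1 holds.
- $\sum_i|\Pi F-F|(x_i)\le1$. This follows from (5).
- $\sup_{\mathcal X}(|f|+|\nabla f|)\le M\|f\|$ for all $f\in\mathcal F_N$, where $M=C(1+\theta)^d$. This follows from (6), Markov's inequality and the embedding $H^{2d}\subset C^1$.

**A coupling.** In Cases 1 and 2, $\mathbb P_-$ is obtained from $\mathbb P_+$ by negating the labels on a set $U$. Couple the samples in the same way and use the same features. Let $f^\pm$ be the two solutions, $\mathcal E_\pm$ their excess risks, and $u=\lambda m(f^+-f^-)$. By (1),
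$$\langle u,g\rangle=\sum_iw_i\,g(x_i),\qquad w_i=\alpha_i^+y_i^+-\alpha_i^-y_i^-\in[-2,2].$$
Outside $U$ the labels agree, so convexity of $\ell$ gives $w_iu(x_i)\le0$. Taking $g=u$,
$$\|u\|^2\le2\sum_{x_i\in U}|u(x_i)|.\tag{12}$$
It suffices to prove $\mathcal E_++\mathcal E_-\ge2cL^{d/2}/m$ with probability at least $2/3$.

### C.1 Narrow kernels

**Case 1: $\theta\ge4\kappa$.** Take $n=\lfloor(10L/d)^{d/2}\rfloor$ points $z_j$ from Lemma 3 in the ball of radius $1/8$ about $e_1/2$. Let $B_j$ be the ball of radius $r=m^{-1/d}$ about $z_j$, and let $U=\bigcup B_j$. Each $B_j$ has uniform mass $1/m$, Bayes label $\pm1$ under $\mathbb P_\pm$, and noise rate $1/10$. The remaining mass is uniform on the ball of radius $1/8$ about $-e_1/2$, with label $+1$ and no noise.

By (7), $|z_j-z_l|\ge\kappa^{-1/2}$, which is much larger than $r$. This gives three kernel estimates:

- $k_\gamma\le e^{-\kappa|z_j-z_l|^2}$ on $B_j\times B_l$ for $j\ne l$;
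- $k_\gamma(z_j,\cdot)=1-o(1)$ on $B_j$;
- $k_\gamma(z_j,\cdot)\le m^{-2}$ on the support outside $U$.

We assume the conclusion of Lemma 4. By (5), we may also assume that $\sum_{i,j}|\Pi k_\gamma(z_j,\cdot)-k_\gamma(z_j,\cdot)|(x_i)\le1$. Both fail with probability $o(1)$.

Comparison with $\Pi F$ gives $\|f^\pm\|^2\le2\|F\|^2+20n/(\lambda m)\le Cnm^{ad}$. Also $M\le Cm^{2ad}$. Hence $rM\|f^\pm\|=o(1)$, so $f^\pm$ varies by $o(1)$ on each $B_j$.

Let $\chi_j\in\mathcal F_N$ represent averaging over $B_j$. Apply (3) to the function $m\sum_jv_j\mathbf 1_{B_j}$ and use (7). This gives
$$\Big\|\sum_jv_j\chi_j\Big\|^2\le(1+\zeta)(1+\zeta+\mu m)|v|^2\le(1+3\zeta)|v|^2.\tag{13}$$
By duality, $\sum_j\langle u,\chi_j\rangle^2\le(1+3\zeta)\|u\|^2$. So (12) yields
$$\|u\|^2\le2\sum_jm_j\big(|\langle u,\chi_j\rangle|+2rM\|u\|\big)\le4\sqrt n\,\|u\|.$$

Let $\mathcal J$ be the set of indices of misleading balls that contain a point $x$ with $f^+(x)>0>f^-(x)$. We show that $\mathcal J$ is small. For $j\in\mathcal J$, the sample in $B_j$ has margin at most $o(1)$ in both problems, so its coefficient is $w_i=-2$. Also $\langle u,\chi_j\rangle\ge-2rM\|u\|=-o(1)$.

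Put $g=\sum_{j\in\mathcal J}k_\gamma(z_j,\cdot)$ and $\chi=\sum_{j\in\mathcal J}\chi_j$. By (4), (7) and (13), both $\|\Pi g\|^2$ and $\|\chi\|^2$ are at most $(1+3\zeta)|\mathcal J|$. The averages of $\Pi g$ and $g$ over $B_j$ differ by at most $\sqrt m\,\|\Pi g-g\|_{L^2}=o(1)$. Hence $\langle\Pi g,\chi\rangle\ge(1-o(1))|\mathcal J|$, and so $\|\Pi g-\chi\|^2\le7\zeta n$. It follows that
$$\langle u,\Pi g\rangle\ge\langle u,\chi\rangle-4\sqrt n\,\sqrt{7\zeta n}\ge-\big(11\sqrt\zeta+o(1)\big)n.$$
On the other hand, the three kernel estimates give
$$\langle u,\Pi g\rangle\le2+\sum_iw_i\,g(x_i)\le-2|\mathcal J|+\big(6\zeta+o(1)\big)n.$$
Therefore $|\mathcal J|\le0.006n$. At least $n/40$ misleading balls remain. Each of their points is misclassified by $f^+$ under $\mathbb P_+$ or by $f^-$ under $\mathbb P_-$. By (2), $\mathcal E_++\mathcal E_-\ge n/(50m)$.

### C.2 Wide kernels

Now let $\theta<4\kappa$. Then $M$ and $\|F\|$ are bounded by powers of $L$.

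For $f\in\mathcal F_N$, the Taylor polynomial of degree $J$ at the origin has error at most $W\|f\|$ on $\mathcal X$. Here $W$ depends only on the features, and by (6) and Cauchy–Schwarz,
$$\mathbb EW\le\sum_{|\nu|>J}\frac{(2\theta)^{|\nu|/2}}{\sqrt{\nu!}}\le2^{-J}\Big(\sum_{j\ge0}\frac{(8\theta)^{j/2}}{\sqrt{j!}}\Big)^d\le2^{-J}(2e^{16\theta})^{d/2}.$$
Fix $J=\lceil C_dL\rceil$ so that $W\le m^{-3}$ with probability at least $0.99$, and assume this event.

Let $\Omega=[0,d^{-1/2}]^d$. The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial $P$ of degree at most $J$ and a measurable $E\subset\Omega$ of relative volume at least $1-\eta$,
$$\sup_\Omega|P|\le T_J\Big(\frac{1+\eta^{1/d}}{1-\eta^{1/d}}\Big)\sup_E|P|.\tag{14}$$
Choose $\eta=\eta(d)\le1/2$ so small that this factor is at most $m^{0.01}$. Put
$$\tau=\frac{\eta}{4\sqrt d},\qquad S=\Omega\cap\{x\cdot e_1\le\tau\},\qquad U=\Omega\cap\{x\cdot e_1\ge2\tau\},\qquad\epsilon=m^{-1/2}.$$
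The set $U$ has relative volume $1-\eta/2$. In both remaining cases, the marginal is uniform on each of $S$ and $U$, and one of them has mass $\epsilon$. With probability $1-o(1)$, that set contains at most $2\epsilon m$ samples.

**Case 2: $\lambda\ge m^{-1/4}$.** Give $S$ mass $1-\epsilon$ and label $+1$. Give $U$ mass $\epsilon$ and label $\pm1$ under $\mathbb P_\pm$. There is no noise. By (12), $|f^+-f^-|\le4\epsilon M^2/\lambda$ on $\mathcal X$.

Suppose that $\mathcal E_++\mathcal E_-\le\eta\epsilon/2$. Then $f^-<0<f^+$ on a subset of $\Omega$ of relative volume at least $1-\eta$. On this subset, $|f^+|\le4\epsilon M^2/\lambda$. By (1), $\|f^+\|\le M/\lambda$. Applying (14) to the Taylor polynomial of $f^+$ gives $\sup_\Omega|f^+|\le m^{-0.4}/\lambda$. So the objective at $f^+$ is at least $1-m^{-0.4}/\lambda$.

Now put $s=m^{-0.3}/\lambda=o(1)$. The objective at $s\,\Pi F$ is at most
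$$1-s+6\epsilon s+s/m+\lambda s^2\|F\|^2=1-(1-o(1))\,m^{-0.3}/\lambda.$$
This contradicts optimality. Hence $\mathcal E_++\mathcal E_->\eta m^{-1/2}/2$.

**Case 3: $\lambda<m^{-1/4}$.** Take $\mathbb P_+=\mathbb P_-$. Give $U$ mass $1-\epsilon$, Bayes label $+1$ and noise rate $1/10$. Give $S$ mass $\epsilon$ and label $-1$, without noise. Comparison with $\Pi F$ gives
$$\frac1m\sum_{x_i\in U}\big[\ell(y_i\hat f(x_i))-\ell(y_i)\big]\le\frac2m+6\epsilon+\lambda\|F\|^2\le m^{-0.2}.\tag{15}$$
Since $\|\hat f\|\le2m$, there is a polynomial $P$ of degree at most $J$ with $|\hat f-1-P|\le2m^{-2}$ on $\Omega$.

Define $\Lambda(1,v)=\max(-v,0)$ and $\Lambda(-1,v)=v$. This function is $1$-Lipschitz and positively homogeneous in $v$. It satisfies $\ell(y(1+v))-\ell(y)\ge\Lambda(y,v)$. On $U$, its conditional mean is at least $|v|/10$.

Let $P'$ be any polynomial of degree at most $J$ with $\sup_\Omega|P'|=1$. By (14), $|P'|\ge m^{-0.01}/2$ on a subset of $U$ of relative volume at least $\eta/2$. Hence $\mathbb E[\mathbf 1_U\Lambda(y,P'(x))]\ge2m^{-0.02}$. These polynomials have a uniform $1/m$-net of size $(3m)^{(J+1)^d}$. By Hoeffding's inequality, with probability $1-o(1)$, all the corresponding empirical means are at least $m^{-0.02}$.

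By homogeneity and (15), $m^{-0.02}\sup_\Omega|P|\le m^{-0.2}+2m^{-2}$. So $\hat f=1+o(1)$ on $\Omega$. All of $S$ is misclassified, and $\mathcal E\ge m^{-1/2}$.

In all three cases, the classes are at distance at least $\tau$ and the density is bounded in terms of $d$. ∎

## Appendix D. Local Complexity of RFSVM

The first lemma averages the entropy over scales, so that fine scales cost little. The second bounds that entropy in terms of a number of spatial cells. We write $\mathbb P_m$ for the empirical mean, $\xi=yf^*(x)$ and $h=2/V$. Thus $\mathbb E[\xi\mid x]\ge h$.

**Lemma 5.** *Let a class of functions $g:\mathcal X\to[0,2]$ have uniform $2^{-j}$-nets of size $e^{H_j}$ for $j\ge0$. With probability at least $1-e^{-s}$, every $g$ in the class satisfies*
$$\mathbb P_m\xi g\ge\frac h2\,\mathbb Eg-\frac C{hm}\Big(1+s+\sum_j2^{-j}H_j\Big).$$

*Proof.* Let $g_j$ be a net point within $2^{-j}$ of $g$. Put $G_{-1}=0$ and $G_j=\max(G_{j-1},\,g_j-2^{-j})$. Then $g-2^{1-j}\le G_j\le g$. So $g=\sum_j\Delta_j$, where $\Delta_j=G_j-G_{j-1}$ takes values in $[0,2^{2-j}]$. There are at most $\exp(\sum_{i\le j}H_i)$ possible functions $\Delta_j$.

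For a fixed $\Delta$ with values in $[0,b]$, the inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives
$$\mathbb E\exp\Big(-\frac{h\xi\Delta}{2b}\Big)\le\exp\Big(-\frac{h^2\,\mathbb E\Delta}{4b}\Big).$$
Hence $\mathbb P_m\xi\Delta\ge\frac h2\mathbb E\Delta-2bs'/(hm)$ with probability at least $1-e^{-s'}$. At level $j$, take $s'=s+j+1+\sum_{i\le j}H_i$. Apply a union bound and sum over $j$. ∎

Cut $[-1,1]^d$ into $K=n_0^d$ equal cubes. Let $f^{(1)},\dots,f^{(K)}$ be the restrictions of $f$ to these cubes, each rescaled to the domain $[-1,1]^d$. Define
$$\|f\|_*^2=\frac1K\sum_l\|f^{(l)}\|^2_{H^{2d}},\qquad A=\sum_j\|\psi_j\|_*^2.$$

**Lemma 6.** *The ball of radius $R$ in $\mathcal F_N$ has a uniform $t$-net on $\mathcal X$ whose log-cardinality is at most $C_dK\big(1+(v/t)^{2/5}\big)$, where $v=R\sqrt{A/K}$.*

*Proof.* In the Hilbert norm $\|\cdot\|_*$, the ball has Gaussian width at most $R\sqrt A$. By Sudakov's inequality, it is covered by $\exp(CKv^2/u^2)$ balls of $\|\cdot\|_*$-radius $u$.

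If $\|f\|_*\le u$, the integers $n_l=\lceil\|f^{(l)}\|_{H^{2d}}/u\rceil$, $1\le l\le K$, sum to at most $2K$. There are at most $8^K$ such integer vectors. By Birman and Solomyak (1967), a ball of radius $\varrho$ in $H^{2d}([-1,1]^d)$ has uniform $t$-entropy at most $C_d(\varrho/t)^{1/2}$. Covering each cube separately, a $\|\cdot\|_*$-ball of radius $u$ has uniform $t$-entropy at most $C_dK(1+(u/t)^{1/2})$. Add the two bounds and take $u=v^{4/5}t^{1/5}$. ∎

## Appendix E. Proof of Theorem 3

Constants now depend on $d,\tau,V$. Take $n_0=\lceil1/\gamma\rceil$ for the Gaussian kernel and $n_0=1$ for the damped kernel. In both cases (6) gives $\mathbb EA\le C$. It suffices to prove the bound $CK/m$.

**Number of features.** Expand $e^{\theta x\cdot x'}$ in $k_\gamma$. The terms of degree below $J$ form a kernel of rank at most $J^d$. The remaining terms form a positive definite kernel whose diagonal is a Poisson tail, at most $\theta^J/J!$ on $\mathcal X$. Hence
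$$D(\mu)\le J^d+\mu^{-1}\theta^J/J!.$$
With $J=\lceil CL\rceil$, this is at most $CL^d$ for all $\mu\ge\gamma^dm^{-3}$. The operator of the damped kernel is at most $\gamma^{-d}$ times that of $k_\gamma$. So both kernels have $D(m^{-3})\le CL^d$, and Lemma 1 supplies the event $\mathcal G$. Condition on features in $\mathcal G$.

**Approximation.** Take the function equal to $\sigma$ on the open $\tau/2$-neighborhood of $\mathcal X_\sigma$ and zero elsewhere. Mollify it at radius $\tau/6$ to get $h_0$. Then $|h_0|\le1$, $\|h_0\|_{H^{3d}}\le C$, and $h_0=\sigma$ on the $\tau/3$-neighborhood of $\mathcal X_\sigma$. By Lemma 2, $f_0=h_0*G$ satisfies $\|f_0\|^2\le CK$ and, almost surely,
$$|f_0-f^*|\le2^{1+d/2}e^{-\theta\tau^2/18}\le C/m.$$
By (5), the variable $Y=\sum_i|\Pi f_0-f^*|(x_i)+\|f_0\|^2$ has conditional mean at most $CK$.

**Estimation.** Let $\bar f$ be $f$ clipped to $[-1,1]$, and put $g_f=1-f^*\bar f\in[0,2]$. By (2), $\mathcal E(f)\le\mathbb Eg_f$. Also $\xi g_f\le\ell(yf)-\ell(yf^*)$. Since $\lambda m=1$, comparing $\hat f$ with $\Pi f_0$ gives
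$$m\,\mathbb P_m\xi g_{\hat f}+\tfrac12\|\hat f\|^2\le Y.\tag{16}$$

The map $f\mapsto g_f$ is $1$-Lipschitz in the uniform norm. For the ball of radius $R$, Lemma 6 and $v^{2/5}\le1+v$ give $\sum_j2^{-j}H_j\le C(K+R\sqrt{AK})$. Apply Lemma 5 with $R=2^l$ and confidence parameter $s+l+1$, for all $l\ge0$. With probability at least $1-e^{-s}$, every $f\in\mathcal F_N$ satisfies
$$\frac h2\,m\,\mathcal E(f)\le m\,\mathbb P_m\xi g_f+C\Big(K+s+(1+\sqrt{AK})(1+\|f\|)\Big).$$

For $f=\hat f$, the quadratic term in (16) absorbs the term that is linear in $\|\hat f\|$. Thus, with the same probability,
$$m\,\mathcal E(\hat f)\le C\,(Y+K+AK+s).$$
Integrate this tail bound over $s$, and then average over the features. Since $\mathbb EA\le C$, we obtain $\mathbb E[\mathcal E(\hat f)\mathbf 1_{\mathcal G}]\le CK/m$. ∎
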